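# A sharp recovery threshold for persistent stochastic gradient descent from small initialization in Gaussian mixture classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when multi-pass stochastic gradient descent with persistent mini-batches finds the signal in a symmetric Gaussian mixture, using one neuron with door activation and $n\sim\alpha d$ samples in dimension $d\to\infty$. We first treat the flow linearized at the origin. This is the exact training dynamics for the linear loss, and the small-initialization limit for smooth losses. For every batch fraction and persistence time, a number $\Xi$ given by dynamical mean-field theory decides the outcome. If $\Xi>1$, the overlap with the signal jumps to a positive value at an explicit time of order $\log d$. If $\Xi<1$, its time average vanishes over every horizon. For short persistence times the threshold is explicit and lies strictly below that of gradient flow. For the logistic loss, with polynomially small initialization and a batch fraction that is not too small, we follow the nonlinear flow up to a small norm of order one. It can then generalize better than chance even though the mean training loss is strongly convex and minimized at zero.

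## 1 Introduction

A basic question about training is whether the noise of stochastic gradient descent (SGD) lets a network learn from fewer samples. Mignacco, Krzakala, Urbani and Zdeborová [1] built a framework in which this can be asked exactly. In their persistent SGD, each sample enters and leaves the mini-batch at fixed rates. The continuous-time limit, stochastic gradient flow (SGF), is described by dynamical mean-field theory (DMFT).

Their non-convex example, three Gaussian clusters with a door activation, is symmetric under $w\to-w$. DMFT therefore predicts that nothing is learned in finite time from a random start, and in [1] the equations are seeded by hand. Later simulations of phase retrieval [2] suggested that persistent SGD moves the recovery transition to smaller sample sizes. Locating such a transition requires control of times of order $\log d$, on a landscape that changes throughout. We do this for small initialization.

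**Related work —** DMFT has been proved on bounded time intervals [4–6]. Numerical solutions of DMFT indicate an advantage of SGD over gradient descent in glassy problems [3].

Sharp thresholds are known for spectral methods, where they are Baik–Ben Arous–Péché (BBP) transitions [7–9]. Montanari and Wang [10] compute the BBP threshold of the Hessian along full-batch gradient descent, and leave open its relation to the dynamics at logarithmic times. Kovačević et al. [11] prove that full-batch descent from small initialization learns a truncated quadratic model when $\alpha$ is a large constant.

Reusing samples is known to act as a transformation of the labels [12–14]. For even targets, those works do not give a threshold at $n\propto d$. In least squares, weak SGD noise leaves the spectral-edge rate unchanged [15], and we meet an analogue of this below. We know of no earlier sharp recovery threshold for randomly initialized multi-pass SGD in an even model.

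**Main contributions —** Theorem 1 gives the threshold of the linearized flow for all batch fractions and persistence times, away from the critical case. It is a BBP transition between two growth rates. The proof rests on matching upper and lower bounds which show that the DMFT growth rate governs the finite system at long times.

Theorem 2 evaluates the threshold for short persistence times. Persistence reweights the two classes favorably, while the accompanying noise does not move the bulk rate at all. SGF then recovers the signal at sample sizes where the Hessian at the origin has no unstable outlier.

Theorem 3 extends recovery to the nonlinear logistic flow, for polynomially small initialization and under a condition on the batch fraction.

## 2 Setting and definitions

We take $n/d\to\alpha\in(0,\infty)$ and i.i.d. samples with equiprobable labels $y_\mu=\pm1$ and inputs
$$x_\mu=c_\mu v+\sqrt\Delta\,z_\mu,\qquad |v|=1,\quad z_\mu\sim\mathcal N(0,I_d).$$
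Given its label, $c_\mu$ has a symmetric law with finite support. We set $\theta_y=\mathbb E[c^2\mid y]/\Delta$ and assume $\theta_+>0$.

**Three-cluster dataset:** As in [1], $c=\pm1$ if $y=1$ and $c=0$ if $y=-1$. Thus $\theta_+=1/\Delta$ and $\theta_-=0$.

**Loss function:** The prediction is $\operatorname{sgn}[\langle w,x\rangle^2/d-L^2]$. The loss of a sample is $\Lambda(y,h)=\ell(y(h^2-L^2))$, where $\ell$ is smooth and convex with $\ell'(\pm L^2)<0$. Primes on $\Lambda$ denote derivatives in $h$. Put
$$a_y=-\Delta\Lambda''(y,0),\qquad r=|a_-|/a_+ .$$
Then $a_+>0>a_-$ and $0<r\le1$. The linear loss $\ell(x)=-x$ has $r=1$. The logistic loss $\ell(x)=\ln(1+e^{-x})$ has $r=e^{-L^2}$.

We measure recovery by the overlap $Q=\langle w,v\rangle^2/|w|^2$.

## 3 Stochastic gradient flow

The masks $s_\mu(t)\in\{0,1\}$ are independent stationary Markov chains. They switch on at rate $1/\tau$ and off at rate $(1-b)/(b\tau)$. Thus $b\in(0,1]$ is the batch fraction and $\kappa=1/(b\tau)$ is the relaxation rate. SGF is
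$$\dot w=-\lambda w-\sum_\mu s_\mu(t)\,\Lambda'\Big(y_\mu,\frac{\langle w,x_\mu\rangle}{\sqrt d}\Big)\frac{x_\mu}{\sqrt d},\qquad w(0)\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
The case $b=1$ is gradient flow (GF).

Let $u=w/\sqrt d$, let $X$ have rows $X_\mu=x_\mu/\sqrt{\Delta d}$, and let $D(t)=\operatorname{diag}(a_{y_\mu}s_\mu(t))$. Linearizing (1) at the origin and removing the factor $e^{-\lambda t}$, which does not affect $Q$, gives
$$\dot u=H(t)u,\qquad H(t)=X^\top D(t)X.\tag{2}$$

For the linear loss, (2) is exact for all $\lambda$ and $\sigma$. For any loss with bounded $\Lambda'''$, Gronwall's inequality bounds the relative error by $C\sqrt d\,\sigma e^{Ct}$ while this quantity is small. So (2) gives the direction of $w$ up to any time $\vartheta\log d$, provided $\sigma$ is a small enough power of $d$.

We write $U(t,t')$ for the propagator of (2), and $U_0(t,t')$ for the propagator of the compression of $H$ to $v^\perp$.

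## 4 Dynamical mean-field theory for the linear flow

Consider a single sample, with $D(t)=a_ys(t)$. For an input $\varphi$, let $j=\mathcal T\varphi$ solve $j=D\,(\varphi+R*j)$, where $*$ is causal convolution. The DMFT equations for the response and the correlation are the Volterra equations
$$\dot R=\alpha\,\mathbb E[\mathcal TR],\quad R(0)=1,\qquad \mathcal C(t,t')=R(t)R(t')+\alpha\,\mathbb E\big[(R*\mathcal T\varphi)(t)\,(R*\mathcal T\varphi)(t')\big].\tag{3}$$
Here $\varphi$ is a centered process with covariance $\mathcal C$, independent of $(y,s)$.

**Proposition 1.**

(i) At fixed times, $d^{-1}\operatorname{tr}U_0(t,0)\to R(t)$ and $d^{-1}\operatorname{tr}U_0(t,0)^\top U_0(t',0)\to\mathcal C(t,t')$ in probability.

(ii) $R(t)=\int e^{xt}\nu(dx)$ for a probability measure $\nu$ with upper edge $\gamma_e>0$. The *bulk rate* $\gamma_0=\lim_{t\to\infty}(2t)^{-1}\log\mathcal C(t,t)$ exists. Moreover $\gamma_0\ge\gamma_e$ and $\mathcal C(t,t)\le e^{2\gamma_0t}$.

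(iii) For $\operatorname{Re}z>\gamma_e$, the function $G(z)=\int\nu(dx)/(z-x)$ satisfies
$$\frac1{G}=z-\alpha b\,\mathbb E J_y,\qquad J_y=\frac{a_y}{1-a_y\rho},\qquad \rho(z)=bG(z)+(1-b)G(z+\kappa).\tag{4}$$
The functions $G$, $J_y$ and $f_y=bGJ_y$ have finite limits as $z\downarrow\gamma_e$. We have $a_+\rho<1$ on $[\gamma_e,\infty)$, and $\alpha\,\mathbb Ef_y(\gamma_e)^2=1$.

(iv) The function $F=(1-\alpha\,\mathbb E[\theta_yf_y])/G$ is strictly increasing on $(\gamma_e,\infty)$. Its zero, if there is one, is the *signal rate* $\gamma_*$. Put $\bar\gamma=\max(\gamma_0,\gamma_*)$, or $\bar\gamma=\gamma_0$ if there is no zero. Then $\langle v,U(t,0)v\rangle\to R_*(t)$ in probability, where $R_*$ has Laplace transform $1/F$ and $0\le R_*(t)\le e^{\bar\gamma t}$.

The control parameter is
$$\Xi=\alpha\,\mathbb E\big[\theta_y\,f_y(\gamma_0)\big].$$
By (iv), $\Xi>1$ exactly when $\gamma_*$ exists and exceeds $\gamma_0$.

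## 5 Results

**Theorem 1 (the threshold).** Consider the linear flow (2) from the Gaussian initialization, with any $b\in(0,1]$ and $\tau>0$.

(a) Suppose $\Xi>1$, and put $\vartheta_*=1/(2(\gamma_*-\gamma_0))$. Then, in probability,
$$Q(\vartheta\log d)\longrightarrow\begin{cases}0,&\vartheta<\vartheta_*,\\ q_*>0,&\vartheta>\vartheta_*.\end{cases}$$
The constant $q_*$ is the long-time limit of the DMFT overlap of the flow started at $v$.

(b) Suppose $\Xi<1$. Then $Q(\vartheta\log d)\to0$ in probability for every $\vartheta>0$, and
$$\lim_{d\to\infty}\ \sup_{t>0}\ \frac1t\int_0^t\mathbb E\,Q(t')\,dt'=0 .$$

To evaluate $\Xi$, define $\phi_r(f)=rf/(1+(1+r)f)$ and
$$S(\alpha,r)=\frac\alpha2\big(\theta_+f-\theta_-\phi_r(f)\big),\qquad\text{where $f>0$ solves } f^2+\phi_r(f)^2=\frac2\alpha .$$
Lowering $r$ raises this $f$ and lowers $\phi_r(f)$. Hence $S$ is strictly decreasing in $r$.

**Theorem 2 (persistence lowers the threshold).** For GF, $\Xi=S(\alpha,r)$. Now fix $b<1$, the loss, $\Delta$ and a compact range of $\alpha$. There is $\tau_0>0$, independent of $\theta_\pm$, such that for $\tau\le\tau_0$ we have $\gamma_0=\gamma_e$ and
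$$\Xi=S(\alpha,\tilde r)>S(\alpha,r),\qquad \tilde r=r\,\frac{1-\eta_\tau a_+}{1+\eta_\tau ra_+}.$$
Here $\eta_\tau=(1-b)G(\gamma_e+\kappa)=b(1-b)\tau+O(\tau^2)$.

**Corollary 1.** Consider the linear flow (2).

(a) For three clusters, the threshold of GF is the unique root $\alpha_0(r)$ of
$$\alpha=2\Delta^2\Big[1+\Big(\frac{r\alpha}{\alpha+2\Delta(1+r)}\Big)^2\Big],$$
and $\alpha_0'(r)>0$. Fix $b<1$ and a compact range of $\alpha$. As $\tau\to0$, SGF has $\Xi>1$ above, and $\Xi<1$ below, a window of width $O(\tau^2)$ around
$$\alpha_0(r)-\alpha_0'(r)\,r(1+r)\,a_+\,b(1-b)\,\tau .$$

(b) For every $b<1$ there is a five-cluster mixture on which GF has $\Xi<1$ at *every* $\alpha$, while SGF has $\Xi>1$ for some $\alpha$ and $\tau$.

**Theorem 3 (logistic loss).** Consider the nonlinear flow (1) with the logistic loss. Assume
$$\Xi>1,\qquad 0\le\lambda<\gamma_*,\qquad a_+G(\gamma_*)<1 .$$
For three clusters, the last condition holds whenever $b>2\Delta/(\alpha+2\Delta)$. Let $\sigma=d^{-\beta}$ with $\beta$ a large enough constant.

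For each $\varepsilon>0$ there are $\delta_0>0$ and a data-dependent time
$$t_d=\frac{\beta+\frac12+o_P(1)}{\gamma_*-\lambda}\,\log d$$
such that, for large $d$ and with probability at least $1-\varepsilon$,
$$\delta_0\le|w(t_d)|/\sqrt d\le1\qquad\text{and}\qquad|Q(t_d)-q_*|\le\varepsilon .$$

**Corollary 2.** Take three clusters, the logistic loss, $1/(1+\Delta)\le b<1$, a small enough $\tau$, and $\sigma$ as in Theorem 3. There are $\alpha<\alpha_0(r)$ and $\lambda>0$ for which both of the following hold.

- With probability tending to one, the mean training loss $b\sum_\mu\Lambda(y_\mu,\langle w,x_\mu\rangle/\sqrt d)+\lambda|w|^2/2$ is strongly convex and minimized at $w=0$, whose test error is $1/2$.
- For each $\varepsilon>0$, with probability at least $1-\varepsilon$, SGF reaches a test error below $1/2-c_\varepsilon$, where $c_\varepsilon>0$ does not depend on $d$.

Gradient flow on the mean loss converges to zero from every initialization. In this regime, mini-batch noise therefore cannot be replaced by a stronger ridge penalty.

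Several questions remain open. We do not treat $\Xi=1$. For large $\tau$, the rate $\gamma_0$ is defined by (3) but is not explicit, and we do not show that $\Xi$ crosses $1$ only once as $\alpha$ grows. For the logistic loss we do not treat $\sigma$ of order one, and we make no claim about either algorithm after the nonlinearity saturates.

## Appendix A. Derivation of the dynamical mean-field equations

**Conventions.** Take $v=e_1$ and write $X=(g/\sqrt d,\,Z)$. The matrix $Z$ has i.i.d. $\mathcal N(0,1/d)$ entries. Given the labels, $g$ is independent of $Z$ and has independent, centered, subgaussian entries of variance $1+\theta_{y_\mu}$. Given the labels, $\sqrt d\,X$ satisfies a dimension-free log-Sobolev inequality [22], so Lipschitz functions of $X$ concentrate.

The constants $C,c>0$ do not depend on $d$ or on time. We work on the event $\|X\|\le C$, and use only $\|Z\|\le C$ when averaging over $g$. On this event, all quantities at times $t\le\sqrt d$ are at most $e^{C\sqrt d}$. We therefore drop events of probability $e^{-cd}$ from expectations without comment. The filtration $\mathcal F_t$ is generated by the data, $u(0)$ and the masks up to time $t$.

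Reversibility of the masks has two consequences, for both $U$ and $U_0$.

**(R1)** $U(t,0)^\top$ is the propagator of the time-reversed masks, which have the same law. If $U'$ is a copy of $U$ that is independent given the data and $s(0)$, then $U(t,0)U'(t,0)^\top$ has the law of $U(2t,0)$.

**(R2)** Let $\mathcal L$ be the generator of the masks. By the Feynman–Kac formula, for fixed data,
$$\mathbb E\langle\psi(s(t)),U(t,0)\psi(s(0))\rangle=\langle\psi,e^{t(\mathcal L+H)}\psi\rangle .$$
Since $\mathcal L+H$ is self-adjoint, this equals $\int e^{xt}\chi(dx)$ for a positive measure $\chi$ on $(-\infty,C]$. The same holds for $U\otimes U$.

**Proof of (i).** Let $B_i$ be diagonal matrices whose $\mu$-th entries are fixed bounded functions of $(y_\mu,s_\mu(\cdot))$. Wick's formula gives the compound free Poisson moments [16]:
$$\frac1d\operatorname{tr}\prod_{i=1}^pZ^\top B_iZ\longrightarrow\sum_{\pi\in NC(p)}\prod_{V\in\pi}\alpha\,\mathbb E\prod_{i\in V}B_i\tag{5}$$
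in probability, where $NC(p)$ is the set of non-crossing partitions. This also holds with $X$ in place of $Z$. It holds conditionally on any sequence of values of $(y,s(0))$ with the limiting proportions.

Insert (5) into the norm-convergent Dyson series. For $\operatorname{tr}U_0$, isolate the block containing the latest time. Each gap between its elements contributes $R$, and so does the stretch before it. This gives the first equation in (3).

For $\operatorname{tr}U_0^\top U_0$ there are two time-ordered strands. Partitions with no block meeting both strands give $R(t)R(t')$. Otherwise, isolate the latest such block. Its gaps and the two stretches after it contribute factors $R$. The elements before it carry an arbitrary non-crossing partition and contribute $\mathcal C$. This gives the second equation.

**Proof of (ii).** By (R2) and the continuity theorem, $R(t)$ and $\mathcal C(t,t)$ are exponential moments of probability measures with support bounded above. This gives the existence of $\gamma_0$ and the bound on $\mathcal C$. The inequality $R(t)^2\le\mathcal C(t,t)$ gives $\gamma_e\le\gamma_0$. By (3), $\nu$ has mean $\alpha b\,\mathbb Ea_y\ge0$ and variance $\alpha b\,\mathbb Ea_y^2>0$. Hence $\gamma_e>0$.

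**Proof of (iii).** For $t_1<\dots<t_k$ and $s_0\in\{0,1\}$,
$$\mathbb E\Big[\prod_is(t_i)\,\Big|\,s(0)=s_0\Big]=\big(b+(s_0-b)e^{-\kappa t_1}\big)\prod_{i<k}\big(b+(1-b)e^{-\kappa(t_{i+1}-t_i)}\big).$$
Write hats for Laplace transforms. Summing the series for $\mathcal T$ gives, for deterministic $\varphi$ and large $\operatorname{Re}z$,
$$\mathbb E\big[\widehat{\mathcal T\varphi}(z)\mid y,\ s(0)=s_0\big]=J_y(z)\big[b\,\hat\varphi(z)+(s_0-b)\,\hat\varphi(z+\kappa)\big].\tag{6}$$
So (4) holds for large $z$, and it extends to the left as long as $a_+\rho<1$. On that range, $G>0$ implies
$$J_+(z)\le 2z/(\alpha b)+|a_-|,\qquad G(z)\le1/(ba_+).\tag{7}$$
Hence $a_+\rho$ stays away from $1$ down to $\gamma_e$. For complex $z$ we have $\operatorname{Re}\rho>0$ and $|\rho(z)|\le\rho(\operatorname{Re}z)$. So (4) extends to the half-plane, with $|J_+(z)|\le J_+(\operatorname{Re}z)$ and $|J_-|\le|a_-|$.

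Regard $G(z+\kappa)$ as a given function, which is analytic near $\gamma_e$. The derivative of $1/G+\alpha b\,\mathbb EJ_y-z$ in $G$ is $-(1-\alpha\mathbb Ef_y^2)/G^2$. If this were nonzero at $\gamma_e$, the implicit function theorem would continue $G$ as a real analytic function across $\gamma_e$. That is impossible at a point of the support of $\nu$.

**Proof of (iv).** Write $u=(m,u_\perp)$, and define
$$k(t)=\frac{g^\top D(t)g}d,\qquad p(t)=\frac{Z^\top D(t)g}{\sqrt d},\qquad K(t,t')=\langle p(t),U_0(t,t')p(t')\rangle .$$
With $\xi(t)=\langle p(t),U_0(t,0)u_\perp(0)\rangle$, Duhamel's formula gives
$$u_\perp(t)=U_0(t,0)u_\perp(0)+\int_0^tU_0(t,t')p(t')m(t')\,dt',\tag{8}$$
$$\dot m(t)=k(t)m(t)+\int_0^tK(t,t')m(t')\,dt'+\xi(t).\tag{9}$$

Both $k$ and $K$ are quadratic forms in $g$, so they concentrate. The mean of $K$ over $g$ is
$$d^{-1}\operatorname{tr}\big[U_0(t,t')Z^\top D(t')\operatorname{diag}(1+\theta_{y_\mu})D(t)Z\big].$$
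In (5), isolate the block containing the last factor. This shows that $k\to k_\infty$ and $K(t,t')\to K_\infty(t-t')$, where $k_\infty+\hat K_\infty=\alpha b\,\mathbb E[(1+\theta_y)J_y]$.

By (9), $\langle v,U(t,0)v\rangle$ therefore converges to a function with transform $1/F$, where $F=z-\alpha b\,\mathbb E[(1+\theta_y)J_y]$. By (4), this is the $F$ of the statement. It is strictly increasing because $J_y$ increases with $\rho$. By (R2), $1/F$ is the Stieltjes transform of a probability measure. The upper edge of that measure is a singularity of $1/F$, so it is at most $\bar\gamma$. ∎

**Two further fixed-time limits.** Remove sample $\mu$ by Duhamel's formula, and use concentration of quadratic forms in $X_\mu$ together with (5). This gives, in probability,
$$\langle X_\mu,U(t,t')X_\mu\rangle-R_\mu(t,t')\to0,\qquad|XU(t,0)X_\mu|^2-\psi_t(y_\mu,s_\mu(\cdot))\to0.\tag{10}$$
Here $\psi_t$ is a bounded deterministic function, and $R_\mu$ solves
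$$R_\mu(t,t')=R(t-t')+\int_{t'}^tR(t-t'')D_{\mu\mu}(t'')R_\mu(t'',t')\,dt'' .$$
The same limits hold for $(Z,U_0)$.

## Appendix B. Growth of the weights at long times

**Lemma 1 (upper bound).** Let $z>\gamma_0$. With probability at least $1-e^{-cd}$,
$$\big\|\mathbb E[U_0(t,0)^\top U_0(t,0)\mid\mathcal F_0]\big\|\le Ce^{2zt}\qquad\text{for all }t\le\sqrt d .$$
The same holds for $U$ when $z>\bar\gamma$.

Since this bounds an operator norm, it applies to any vector that depends on the data and on the past.

*Proof.* Fix $T$ and let $\Phi=\mathbb E[U_0(T,0)^\top U_0(T,0)\mid\mathcal F_0]$.

*Step 1: $\Phi$ is nearly a polynomial in Wishart matrices.* Sort the samples into classes by $(y_\mu,s_\mu(0))$, with coordinate projections $\Pi_k$ and sizes $\sim\alpha_kd$. There are four classes, or two if $b=1$. Let $M=ZZ^\top$.

The law of any fixed polynomial $P$ in $M$ and the $\Pi_k$ is invariant under rotations within classes. By concentration on the sphere and (5), two facts hold with probability tending to one. The off-diagonal entries of $P$ are at most $d^{-1/2+\varepsilon}$. Its diagonal is uniformly $o(1)$-close to a constant on each class.

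Let $P_0,\dots,P_p$ be such polynomials. Let $B_1,\dots,B_p$ be bounded diagonal matrices whose entries are independent across samples, with a joint law depending only on the class. We claim that $\mathbb E_B[P_0B_1P_1\cdots B_pP_p]$ is $o_P(1)$-close in norm to a fixed polynomial in $M$ and the $\Pi_k$, of no larger degree in $M$. The argument is the usual centering proof of freeness, as in [20].

Split each $B_i$ into its mean and a centered part. Split each inner $P_i$ into its class-constant diagonal and a remainder. All resulting terms but one have fewer random factors, and are handled by induction on $p$. In the remaining term, the $B_i$ are centered and the inner $P_i$ may be taken off-diagonal.

Expand an entry of $\mathbb E[B_1P_1\cdots P_{p-1}B_p]$ as a sum over $p$ sample indices. Each index must occur at least twice, so at most $p/2$ are distinct. Row and column sums are therefore at most
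$$Cd^{p/2-1}\,d^{-(p-1)/2+p\varepsilon}=o(1).$$
This proves the claim.

The Dyson term of order $p$ in $\Phi$ has norm at most $(CT)^p/p!$. So the terms with $p>C'T$ contribute at most $1$. Applying the claim to the others gives
$$\|\Phi-q(W)\|\le1+o_P(1),$$
where $q$ is a deterministic polynomial of degree at most $C'T$ in the matrices $W_k=Z^\top\Pi_kZ$.

*Step 2: from the trace to the norm.* We use the strong asymptotic freeness of a GOE matrix and deterministic matrices [17]: norms of fixed polynomials converge to those of their free limits. Since $Z$ is a corner of a GOE matrix, $\|q(W)\|\to\|q(\mathsf w)\|$, where the $\mathsf w_k$ are freely independent free Poisson variables of rates $\alpha_k$.

These variables satisfy a Haagerup inequality [18, 19], whose proof we recall. On the full Fock space with creation operators $\mathsf l_k$, take $\mathsf w_k=(\mathsf l_k+\sqrt{\alpha_k})(\mathsf l_k^*+\sqrt{\alpha_k})$. For a word $I=(i_1,\dots,i_p)$, set
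$$V_I=\sum_{j=0}^p\mathsf l_{i_1}\cdots\mathsf l_{i_j}\mathsf l^*_{i_{j+1}}\cdots\mathsf l^*_{i_p}+\sum_{j=1}^p\alpha_{i_j}^{-1/2}\,\mathsf l_{i_1}\cdots\mathsf l_{i_j}\mathsf l^*_{i_j}\cdots\mathsf l^*_{i_p}.$$
The relations $\mathsf l_k^*\mathsf l_i=\delta_{ki}$ give
$$\alpha_k^{-1/2}(\mathsf w_k-\alpha_k)V_I=V_{kI}+\delta_{ki_1}\big(V_{(i_2,\dots,i_p)}+\alpha_k^{-1/2}V_I\big).$$
So the $V_I$ with $|I|\le p$ span the polynomials of degree at most $p$. They map the vacuum to orthonormal vectors.

A combination $\sum_{|I|=p}c_IV_I$ is a sum of $2p+1$ operators of the form $\sum c_{I'I''}\mathsf l_{I'}\mathsf l_{I''}^*$ with fixed word lengths. Each has norm at most $C|c|$. Summing over $p$ gives
$$\|q(\mathsf w)\|\le C(1+\deg q)^{3/2}\|q(\mathsf w)\|_2 .$$

By (R1), $d^{-1}\mathbb E\operatorname{tr}\Phi^2\to\mathcal C(2T,2T)\le e^{4\gamma_0T}$. Hence $\|q(\mathsf w)\|_2\le e^{2\gamma_0T}+1$, and
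$$\|\Phi\|\le C(1+T)^{3/2}e^{2\gamma_0T}+o_P(1).$$

*Step 3: iteration.* Choose $T$ so large that this bound is below $e^{2zT}/2$. Given $(y,s(0))$, the norm $\|\Phi\|$ is Lipschitz in $Z$, and its law depends only on the class sizes. The bound holds along every sequence of class sizes with the limiting proportions.

Concentration of $Z$ and of the class sizes then gives $\|\Phi\|\le e^{2zT}$ with probability at least $1-e^{-cd}$. By stationarity, this holds simultaneously for the masks at all times $jT\le\sqrt d$. The Markov property proves the lemma for $U_0$.

*Step 4: adding the signal.* Take $\bar\gamma<z_1<z$. Concentration in $g$ gives $|U_0(t,t')p(t')|\le Ce^{\gamma_0(t-t')}+o_P(1)$ at fixed times. With (8) and Proposition 1(iv), this yields $|U(t,t')v|\le Ce^{z_1(t-t')}+o_P(1)$. For a unit vector $x=(x_1,x_\perp)$,
$$U(T,0)x=x_1U(T,0)v+U_0(T,0)x_\perp+\int_0^TU(T,t)v\,\langle p(t),U_0(t,0)x_\perp\rangle\,dt .$$
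By the result for $U_0$, the conditional $L^2$ norm of this vector is at most $C(1+T)e^{z_1T}+o_P(1)$, uniformly in $x$. Now repeat Step 3 with $X$ in place of $Z$. ∎

A lower bound on mean-square growth would not suffice for Theorem 1, because rare mask histories could dominate it. We need the growth of a typical trajectory.

**Lemma 2 (lower bound).** Let $u(t)=U_0(t,0)u_\perp(0)$. If $\bar\gamma=\gamma_0$, we may also take $u(t)=U(t,0)u(0)$. Let $\varepsilon>0$. For large $d$, conditionally on an $\mathcal F_0$-measurable event of probability tending to one,
$$\mathbb E\log\frac{|u(t)|}{|u(0)|}\ge(\gamma_0-\varepsilon)t-C_\varepsilon\qquad\text{for all }t.$$
For any $t_d\to\infty$, we also have $|u(t_d)|\ge e^{(\gamma_0-\varepsilon)t_d}|u(0)|$ with probability tending to one.

*Proof.* If $b=1$, then $|u(t)|^2$ is log-convex and $|u(T)|^2/|u(0)|^2\to\mathcal C(T,T)$, which gives both claims.

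Let $b<1$. We write the proof for $(X,U)$; the other case is identical. Put $h=Xu$, so that $\dot h=XX^\top Dh$. Call $h$ *flat on a label* if at least $cd$ samples with that label have $|h_\mu|\ge c|h|/\sqrt d$.

*Step 1: the noise makes $h$ flat.* Let $I$ be the set of samples with a given label. With probability tending to one,
$$\sum_{\mu\in I}|(XX^\top)_{\mu\mu'}|\ge c\sqrt d\qquad\text{for every }\mu'.\tag{11}$$
Indeed, given $X_{\mu'}$ and the labels, the terms with $\mu\ne\mu'$ are independent and have Gaussian parts of variance about $1/d$.

Start from any masks and any $h$ with $|h|=1$. Run two independent copies $s,s'$ of the masks for a short time $t_0$. Then
$$h(t_0)-h'(t_0)=XX^\top x+O(t_0^2),\qquad x_\mu=a_{y_\mu}h_\mu\int_0^{t_0}(s_\mu-s'_\mu)\,dt.$$
The $x_\mu$ are independent and symmetric. They satisfy $|x|^2\le Ct_0^2$ and $\mathbb E|x|^2\ge ct_0^3$. So $|x|\ge ct_0^{3/2}$ with probability at least $ct_0$.

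Average over the signs of the $x_\mu$. The Khintchine and Cauchy–Schwarz inequalities and (11) give
$$\mathbb E_\pm\sum_{\mu\in I}|(XX^\top x)_\mu|\ge\frac c{|x|}\sum_{\mu\in I}\sum_{\mu'}|(XX^\top)_{\mu\mu'}|\,x_{\mu'}^2\ge c\sqrt d\,|x| .$$
The same sum is always at most $C\sqrt d|x|$, so it exceeds $c\sqrt d|x|/2$ with probability at least $c$.

Fix $t_0$ so small that $t_0^{3/2}$ dominates the $O(t_0^2)$ error. Then $\sum_I|h_\mu(t_0)|\ge c\sqrt d$ with probability at least $c$. Since $|h(t_0)|\le C$, this implies flatness. Repeating the trial, $h$ becomes flat on the given label at some multiple of $t_0$ below a constant $T_\varepsilon$, with probability at least $1-\varepsilon$.

*Step 2: a flat vector grows at the bulk rate.* We have
$$U(T,0)=I+\int_0^TH(t)\,dt+\iint_{t'<t<T}H(t)U(t,t')H(t')\,dt'\,dt .$$
Since $\gamma_0>0$, there are therefore arbitrarily large $T$ for which
$$\lim_d\, d^{-1}\|XU(T,0)X^\top\|_F^2\ge e^{2(\gamma_0-\varepsilon)T}.$$
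By (10), there are then a label $y_0$ and a state $s_0$ such that
$$\mathbb E[\psi_T\mid y=y_0,\ s(0)=s_0]\ge ce^{2(\gamma_0-\varepsilon)T}.$$

Suppose that $|h|=1$ and $h$ is flat on $y_0$ at time $0$. Let $A$ be the set of samples that witness flatness. Put $t_1=e^{-8\varepsilon T}$ and $U'=U(t_1+T,t_1)$. Duhamel's formula and $\mathbb E|(D(t)-D(0))x|^2\le Ct|x|^2$ give
$$u(t_1)=e^{t_1H(0)}u+X^\top\int_0^{t_1}(D(t)-D(0))\,h\,dt+\mathrm{err},\qquad\mathbb E|\mathrm{err}|^2\le Ct_1^5 .$$
Write $h(t_1+T)=Y+XU'\mathrm{err}$. By Lemma 1 and Markov's inequality, with probability at least $1-Ce^{-\varepsilon T}-o(1)$,
$$|XU'\mathrm{err}|\le t_1^{5/2}e^{(\gamma_0+3\varepsilon/2)T}=t_1^2e^{(\gamma_0-5\varepsilon/2)T}.$$

Let $A'\subset A$ consist of the samples that switch exactly once in $[t_1/2,t_1]$ and end in state $s_0$. Each sample of $A$ belongs to $A'$ with probability at least $ct_1^2$.

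Condition on everything except these switching times. They are independent truncated exponentials, hence log-concave, with variances at least $ct_1^2$. The vector $Y$ is affine in them, with coefficients $\pm a_{y_0}h_\mu XU'X_\mu$. Its conditional second moment is therefore at least
$$\frac{ct_1^2}d\sum_{\mu\in A'}|XU'X_\mu|^2\ \ge\ ct_1^4e^{2(\gamma_0-\varepsilon)T}-o_P(1).$$
For the last inequality, (10) and exchangeability let us replace the summands by $\psi_T$, with a total error $o_P(d)$ over all $n$ samples. We then apply the law of large numbers to the independent masks of the samples in $A$.

The Carbery–Wright inequality [21] states that $\mathbb P(|P|\le\delta^2\,\mathbb E|P|)\le C\delta$ for any quadratic polynomial $P$ of a log-concave vector. Apply it to $P=|Y|^2$ with $\delta=e^{-\varepsilon T}$. We get $|Y|\ge ct_1^2e^{(\gamma_0-2\varepsilon)T}$, which dominates the error. Hence, with probability at least $1-Ce^{-\varepsilon T}-o(1)$,
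$$|h(t_1+T)|\ge ce^{(\gamma_0-18\varepsilon)T}.$$

*Step 3: iteration.* Take $T\gg T_\varepsilon$ and use blocks of length $T'=T_\varepsilon+t_1+T$. The stopping time in Step 1 takes finitely many values, so the $o(1)$ statements of Step 2 apply at that time.

In each block, $|h|$ is multiplied by at least $e^{(\gamma_0-C\varepsilon)T'}$ with probability at least $1-2\varepsilon-o(1)$. This is uniform over blocks, by stationarity of the masks. In every case the factor is at least $e^{-CT'}$.

Finally, $|h|\le C|u|$ always, and $|h(0)|\ge c|u(0)|$ with probability tending to one. Summing over blocks and renaming $\varepsilon$ gives the first claim. Markov's inequality for the fraction of failed blocks gives the second. ∎

## Appendix C. The recovery threshold

Here we normalize $u(0)\sim\mathcal N(0,I_d)$.

### C.1 Proof of Theorem 1(a)

Fix $\gamma_0<z<z'<\gamma_*$, and let $t_{\max}$ be any fixed multiple of $\log d$. Condition on $(Z,y)$. Let $\bar k$ and $\bar K(t-t')$ be the conditional means of $k$ and $K$.

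*Fluctuations.* We have $\mathbb E(k-\bar k)^2\le C/d$. Lemma 1 and (R1) give
$$\mathbb EK(t,t')^2\le Ce^{2z(t-t')},\qquad\mathbb E\xi(t)^2=\mathbb E|U_0(t,0)^\top p(t)|^2\le Ce^{2zt}.$$
Given the masks, the variance of $K$ in $g$ is at most $e^{C(1+t-t')}/d$. Changing one mask changes its mean over $g$ by at most $e^{C(1+t-t')}/d$. By the Efron–Stein inequality, $\mathbb E(K-\bar K)^2\le e^{C(1+t-t')}/d$.

A weighted geometric mean of the two bounds gives $\mathbb E(K-\bar K)^2\le Cd^{-c}e^{2z'(t-t')}$. Therefore
$$\int_0^{t_{\max}}|k-\bar k|\,dt+\iint_{t'<t\le t_{\max}}e^{-z'(t-t')}|K-\bar K|\,dt'\,dt=o_P(1).\tag{12}$$

*The mean equation.* By (R2), $\bar K(t)=\int e^{xt}\chi_d(dx)$ for a positive measure $\chi_d$. The bound on $K$ at lag $\sqrt d$ shows that $\chi_d((z',\infty))\le Ce^{-c\sqrt d}$. We delete this part of $\chi_d$, which preserves (12).

Let $R_d$ solve $\dot R_d=\bar kR_d+\bar K*R_d$ with $R_d(0)=1$. Its Laplace transform is $1/F_d$, where
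$$F_d(\zeta)=\zeta-\bar k-\int\frac{\chi_d(dx)}{\zeta-x}.$$
This $1/F_d$ is the Stieltjes transform of a probability measure with at most one atom, and no other mass, above $z'$. By dominated convergence, $F_d\to F$ and $F_d'\to F'$ on $(z',\infty)$, in probability. Hence
$$0\le R_d(t)-A_de^{\gamma_dt}\le e^{z't},\qquad\gamma_d\to\gamma_*,\qquad A_d\to1/F'(\gamma_*)>0 .$$

*The signal.* Solve (9) by variation of constants around the mean equation. By (12), the fluctuations contribute $o_P(1)\sup_te^{-\gamma_dt}|m(t)|$ to $e^{-\gamma_dt}m(t)$. Uniformly in $t\le t_{\max}$, it follows that
$$e^{-\gamma_dt}m(t)=Y+o_P(1)+O_P(e^{-ct}),\qquad Y=A_d\Big(m(0)+\int_0^{t_{\max}}e^{-\gamma_dt}\xi(t)\,dt\Big).\tag{13}$$
Since $m(0)$ is a standard Gaussian independent of $\xi$, both $Y$ and $1/Y$ are $O_P(1)$.

*The bulk.* Let $t=\vartheta\log d$. By Lemmas 1 and 2, the first term in (8) has norm $\sqrt d\,e^{(\gamma_0+o_P(1))t}$. By (13) and Lemma 1, for fixed $T$ the second term equals
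$$e^{\gamma_dt}\Big[Y\int_0^Te^{-\gamma_*t'}U_0(t,t-t')\,p(t-t')\,dt'+o_P(1)+O_P(e^{-cT})\Big].$$
By stationarity, concentration in $g$ and (5), the squared norm of this integral converges to a constant $B_T$. Lemma 1 shows that $B_T\to B<\infty$ as $T\to\infty$.

For $\vartheta<\vartheta_*$, the first term of (8) dominates both the second term and $m$, so $Q\to0$. For $\vartheta>\vartheta_*$, the first term is negligible, so $Q\to q_*=1/(1+B)$. The same computation with $u(0)=v$, taking $d\to\infty$ first, identifies $q_*$ with the DMFT limit. ∎

### C.2 Proof of Theorem 1(b)

Now $\bar\gamma=\gamma_0$ and $F(\gamma_0)>0$. For every $z>\gamma_0$, Lemma 1 and (R1) give $\mathbb Em(t)^2=\mathbb E|U(t,0)^\top v|^2\le Ce^{2zt}$. Together with Lemma 2, this proves the claim at logarithmic times.

For arbitrary horizons we use a Lyapunov function. Let $\psi=U(t,0)^\top v$, and let $\psi'$ be a copy that is independent given $\mathcal F_0$. Bounding the operator norm by the Frobenius norm and using (R1),
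$$\big\|\mathbb E[\psi\psi^\top\mid\mathcal F_0]\big\|\le\mathbb E[\langle\psi,\psi'\rangle^2\mid\mathcal F_0]^{1/2}\longrightarrow R_*(2t).\tag{14}$$
Moreover, for $z>\gamma_0$,
$$\int_0^\infty e^{-2zt}R_*(2t)\,dt=\frac1{2F(z)}\le\frac1{2F(\gamma_0)}.$$

Let $\mathcal S_t$ and $\mathcal A$ be the semigroup and generator of the Markov process $(u,s)$. Put $\Psi=m^2+\eta|u|^2$ and $V=\int_0^Te^{-2zt}\mathcal S_t\Psi\,dt$. Then
$$\mathcal AV=2zV-\Psi+e^{-2zT}\mathcal S_T\Psi .$$

Choose $\eta$ small and then $T$ large, depending on $z$. Apply (14), and Lemma 1 with a rate in $(\gamma_0,z)$. With probability tending to one, the current masks are such that, for every $u$,
$$V\le\Gamma|u|^2,\qquad e^{-2zT}\mathcal S_T\Psi\le\eta|u|^2,\qquad\text{where }\Gamma=2/F(\gamma_0).$$
For those masks, $\mathcal AV/V\le2z-Q/\Gamma$. For all masks, $V/|u|^2$ is bounded above and below and $\mathcal AV/V$ is bounded above, by constants depending on $T$ and $\eta$.

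By concavity, $\mathcal A\log V\le\mathcal AV/V$. Dynkin's formula, stationarity of the masks and Lemma 2 now give
$$\frac1{\Gamma t}\int_0^t\mathbb EQ\,dt'\le2(z-\gamma_0)+2\varepsilon+\frac{C_{z,\varepsilon}}t+o(1),$$
uniformly in $t$. For bounded $t$ we have directly $\mathbb EQ(t)\le e^{Ct}/d+o(1)$. Since $\Gamma$ does not depend on $z$, letting $z\downarrow\gamma_0$ and $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix D. Short persistence times

### D.1 The noise does not move the bulk rate

For $b=1$ we have $\mathcal C(t,t)=R(2t)$, so $\gamma_0=\gamma_e$.

Let $b<1$ and fix $z\in(\gamma_e,\gamma_e+1]$. Write $\zeta=z+i\omega$ and $\|\varphi\|_z^2=\int_0^\infty e^{-2zt}\varphi^2\,dt$. By (7), $|J_y(\zeta)|$ and $G(z)$ are bounded uniformly in $z$ and $\kappa$. So is $\|R\|_z^2\le G(z)$. All constants in this subsection are uniform in $z$ and $\kappa$.

*One sample.* Fix the label and a deterministic input $\varphi$, and let $j=\mathcal T\varphi$. We show that for large $\kappa$,
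$$\operatorname{Var}\hat j(\zeta)\le\frac C\kappa\|\varphi\|_z^2\qquad\text{for almost every }\omega.\tag{15}$$

After time $t'$, the function $j$ is the response to the input
$$\varphi_{t'}(t)=\varphi(t)+\int_0^{t'}R(t-t'')j(t'')\,dt'' .$$
Let $j^{t'}$ be the conditional expectation of $j$ given the mask up to time $t'$. Formula (6) extends to the line $\operatorname{Re}\zeta=z$ because $J_y$ is bounded. It shows that a switch at time $t'$ makes the martingale $\hat j^{t'}(\zeta)$ jump by
$$\pm J_y(\zeta)\int_{t'}^\infty e^{-\zeta t}e^{-\kappa(t-t')}\varphi_{t'}(t)\,dt .$$

Switches occur at rate at most $\kappa$. For $t'\le T$ we have $|\varphi_{t'}|\le|\varphi|+R*|j1_{[0,T]}|$. By Young's inequality, the square of the jump, integrated over $t'\le T$, is at most $C\kappa^{-2}(\|\varphi\|_z^2+\|j1_{[0,T]}\|_z^2)$. The initial state contributes a variance of at most $C\|\varphi\|_z^2/\kappa$. Hence
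$$\operatorname{Var}\hat j^T(\zeta)\le\frac C\kappa\big(\|\varphi\|_z^2+\mathbb E\|j1_{[0,T]}\|_z^2\big).$$

On $[0,T]$ we have $|j|\le C(|\varphi|+|R*j^T|)$, and $\mathbb E\hat j^T=bJ_y\hat\varphi$. Plancherel's identity gives
$$\mathbb E\|j1_{[0,T]}\|_z^2\le C\|\varphi\|_z^2+\frac C\kappa\,\mathbb E\|j1_{[0,T]}\|_z^2 .$$
The left side is finite, so for large $\kappa$ it is at most $C\|\varphi\|_z^2$. Letting $T\to\infty$ proves (15).

*An inequality for the mean response.* Take imaginary parts in (4) for $\omega>0$. We have $\operatorname{Im}J_y=|J_y|^2\operatorname{Im}\rho$ and $-\operatorname{Im}\rho\ge-b\operatorname{Im}G>0$. This gives $1-\alpha\mathbb E|f_y|^2\ge\omega|G|^2/(-\operatorname{Im}G)$, that is,
$$\frac{|G(\zeta)|^2}{1-\alpha\,\mathbb E|f_y(\zeta)|^2}\le\int\frac{\nu(dx)}{(z-x)^2+\omega^2}.\tag{16}$$
The integral of the right side against $d\omega/2\pi$ is $G(z)/2$, which stays bounded at the edge.

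*Closing the equation.* Solve the second equation in (3) by iteration from zero. The iterates $\mathcal C_i$ increase, as positive semidefinite kernels, to $\mathcal C$.

Let $\varphi_i$ have covariance $\mathcal C_i$. Put $c_i(\omega)=\mathbb E|\hat\varphi_i(\zeta)|^2$ and $N_i=\int c_i\,d\omega/2\pi$. Each $N_i$ is finite by induction. By (15),
$$c_i\le c_{i+1}\le|G|^2(1+CN_i/\kappa)+\alpha\,\mathbb E|f_y|^2\,c_i .$$
Then (16) gives $N_i\le(1+CN_i/\kappa)\,G(z)/2$. For large $\kappa$, independent of $z$, this forces $N_i\le G(z)$.

So $\int e^{-2zt}\mathcal C(t,t)\,dt<\infty$ for every $z>\gamma_e$. Hence $\gamma_0=\gamma_e$.

### D.2 Proof of Theorem 2 and Corollary 1

At $z=\gamma_e$ we have $\rho=bG+\eta_\tau$. Therefore
$$\frac1{f_+}+1=\frac{1/a_+-\eta_\tau}{bG},\qquad\frac1{|f_-|}-1=\frac{1/|a_-|+\eta_\tau}{bG}.$$
The ratio of these two expressions is $\tilde r$, which means that $|f_-|=\phi_{\tilde r}(f_+)$. Together with $\alpha\mathbb Ef_y^2=1$, this gives $\Xi=S(\alpha,\tilde r)$.

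For $b=1$ we have $\eta_\tau=0$. For $b<1$ we have $0<\eta_\tau a_+<1$, so $0<\tilde r<r$. Since $\nu$ has nonnegative mean, Jensen's inequality gives
$$\frac1{\kappa+\gamma_e}\le G(\gamma_e+\kappa)\le\frac1\kappa .$$
This yields the expansion of $\eta_\tau$ and proves Theorem 2.

*Corollary 1(a).* For three clusters, $S>1$ means $f>2\Delta/\alpha$. This is equivalent to
$$2\Delta^2\Big[\frac1\alpha+\frac{r^2\alpha}{(\alpha+2\Delta(1+r))^2}\Big]<1 .$$
For $0<r\le1$, the bracket has negative derivative in $\alpha$ and positive derivative in $r$. So the root $\alpha_0(r)$ is unique and $\alpha_0'>0$. Now insert $\tilde r=r-r(1+r)a_+b(1-b)\tau+O(\tau^2)$.

*Corollary 1(b).* The map $\alpha\mapsto f$ is a bijection of $(0,\infty)$. So $S(\alpha,r)<1$ for all $\alpha$ whenever
$$\theta_+<\Theta:=\inf_{f>0}\frac{\theta_-\phi_r(f)+f^2+\phi_r(f)^2}f .$$
Take $\theta_-=3/r$. The quotient tends to $3$ as $f\to0$, is smaller than $3$ at $f=1$, and diverges at infinity. So the infimum is positive and is attained at an $f$ corresponding to some $\alpha_1$.

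For $\theta_+=\Theta$ and small $\tau$, we have $S(\alpha_1,\tilde r)>S(\alpha_1,r)=1$. Now lower $\theta_+$ slightly, which does not change $\tilde r$. These values of $\theta_\pm$ are realized by two clusters with label $+1$ and three with label $-1$. ∎

## Appendix E. The logistic loss

With $h=Xu$, equation (1) reads
$$\dot u=(H-\lambda)u-X^\top[s\circ N(h)],\qquad N_\mu(x)=a_{y_\mu}x+\sqrt{\Delta/d}\;\Lambda'\big(y_\mu,\sqrt{\Delta d}\,x\big),$$
where $\circ$ is the entrywise product. For the logistic loss, $\Lambda''(y,h)\ge\Lambda''(y,0)$, and $\Lambda''$ and $\Lambda'''$ are bounded. Hence
$$N_\mu(0)=0,\qquad0\le N_\mu'(x)\le C\min(1,\sqrt d\,|x|).\tag{17}$$

Even when $|u|$ is small, the nonlinearity is of order one on a few samples. The next lemma shows that this cannot create a faster instability. Its last step is the passivity argument of control theory [24].

**Lemma 3.** Let $z>\bar\gamma$ satisfy $a_+G(z)<1$. There is $\eta>0$ with the following property. Let $E(t)$ be any adapted diagonal matrix with entries in $[0,C]$ and $\operatorname{tr}E^2\le\eta^2d$. Then the propagator $U^E$ of $H-X^\top EX$ satisfies the bound of Lemma 1 with rate $z$.

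*Proof.* Choose $z_1\in(\bar\gamma,z)$ with $a_+G(z_1)<1$. Fix $T$, and let $\mathcal G(t,t')=XU(t,t')X^\top$.

*Restriction to few samples.* Given $\varepsilon>0$, for small $\eta$ we have, with probability at least $1-e^{-cd}$,
$$\big\|\big(\mathcal G(t,t')-\operatorname{diag}R_\mu(t,t')\big)_{AA}\big\|\le\varepsilon\qquad\text{for all }|A|\le T\eta d\text{ and }t'\le t\le T.\tag{18}$$
To see this, condition on the labels and the masks. The mean of $\mathcal G$ is diagonal, by the symmetry $X_\mu\to-X_\mu$.

By the leave-one-out argument for (10), the diagonal entries are determined, up to a uniform $o(1)$, by $D_{\mu\mu}$ and the conditional mean of $d^{-1}\operatorname{tr}U$. By bounded differences, that mean is close to $R$ except on an exponentially rare set of labels and masks.

For fixed unit vectors $x,x'$, the function $\langle x,\mathcal Gx'\rangle$ is Lipschitz in $X$. It deviates from its mean by $\varepsilon/10$ with probability at most $e^{-c_{T,\varepsilon}d}$. A union bound over a finite time grid and over nets of sparse vectors, of size $e^{C_T\eta\log(1/\eta)d}$, proves (18).

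*Reduction to single samples.* For a unit vector $x$, let $h=XU^E(t,0)x$, $h^0=XU(t,0)x$ and $j=-Eh$. Then
$$h(t)=h^0(t)+\int_0^t\mathcal G(t,t')j(t')\,dt' .$$
Let $A=\{\mu:\int_0^TE_{\mu\mu}^2\,dt\ge\eta\}$, so that $|A|\le T\eta d$. Since $\sum_\mu\sup_{t\le T}h_\mu^2\le C_T$, the samples outside $A$ contribute at most $C_T\eta$ to $\int_0^T|j|^2dt$.

By (18), for $\mu\in A$ we can write $h_\mu=\varphi_\mu+o_\mu$, where
$$o_\mu(t)=\int_0^tR_\mu(t,t')j_\mu(t')\,dt',\qquad\sum_{\mu\in A}(\varphi_\mu-h^0_\mu)^2\le C_T(\varepsilon^2+\eta).$$
The equation for $R_\mu$ gives $o_\mu=R*n_\mu$, with $n_\mu=(D_{\mu\mu}-E_{\mu\mu})o_\mu-E_{\mu\mu}\varphi_\mu$.

*Passivity.* By Cauchy–Schwarz, $|G(\zeta)|^2\le G(z_1)\operatorname{Re}G(\zeta)$ on the line $\operatorname{Re}\zeta=z_1$. In the norm $\|\cdot\|_{z_1}$ restricted to $[0,T]$, Plancherel's identity then gives
$$\frac{\|o_\mu\|^2}{G(z_1)}\le\langle n_\mu,o_\mu\rangle\le a_+\|o_\mu\|^2+C\|\varphi_\mu\|\,\|o_\mu\| .$$
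So $\|j_\mu\|\le C\|\varphi_\mu\|$, with $C$ independent of $T$.

Sum over $\mu$, take $\varepsilon$ and $\eta$ small, and apply Lemma 1 to $h^0$. This gives $\mathbb E\int_0^Te^{-2z_1t}|j|^2dt\le CT$. Since $j$ is adapted, Duhamel's formula and Lemma 1 yield
$$\mathbb E|U^E(T,0)x|^2\le CT^2e^{2z_1T}\le e^{2zT}$$
for large $T$. Iterate over blocks as in Lemma 1. ∎

**Proof of Theorem 3.** We follow the classical route from linear to nonlinear instability [23]. Condition on $(Z,y)$, and set
$$\bar u(t)=e^{-\lambda t}U(t,0)u(0),\qquad\bar h=X\bar u,\qquad\delta(t)=\sigma d^{-1/2}e^{(\gamma_d-\lambda)t}.$$
Define $t_d$ by $\delta(t_d)=\delta$, where $\delta$ is a small constant.

For large $\beta$, Appendix C.1 shows that $\bar u(t_d)$ has overlap $q_*+o_P(1)$ and norm $\delta(|Y|/\sqrt{q_*}+o_P(1))$. It therefore suffices to prove that $|u(t_d)-\bar u(t_d)|=O_P(\delta^{1+c})$, uniformly in $\delta$.

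*A stopping time.* Let $\bar m=\langle v,\bar u\rangle$, let $u^{\rm in}(t)=e^{-\lambda t}U_0(t,0)u_\perp(0)$, and let $c_0=(\gamma_*-\gamma_0)/2$. Let $\varsigma_0$ be the first time at which
$$|\bar m(t)|>A\,\delta(t)\qquad\text{or}\qquad|u^{\rm in}(t)|>d\,\delta(t)e^{-c_0t}.$$
By (13), the first event is unlikely before $t_d$ when $A$ is a large constant. For the second, bound the supremum of $|u^{\rm in}|e^{c_0t}/\delta(t)$ by its initial value plus $C$ times its integral. Lemma 1 shows that this is $O_P(\sqrt d)$. So $\varsigma_0>t_d$ with probability close to one.

*The nonlinearity along the linear solution.* We claim that for $t\le t_d$,
$$\big(\mathbb E\,|N(\bar h(t))|^2\,1_{t<\varsigma_0}\big)^{1/2}\le C_A\,\delta(t)^{1+c}.\tag{19}$$
By (17), $|N_\mu(x)|\le C\min(|x|,\sqrt d\,x^2)$, and this bound is subadditive up to a constant. By (8), for $t<\varsigma_0$,
$$|\bar h_\mu(t)|\le|(Zu^{\rm in})_\mu|+A\,\delta(t)\Big(\frac{|g_\mu|}{\sqrt d}+\int_0^te^{-\gamma_d(t-t')}\big|(ZU_0(t,t')p(t'))_\mu\big|\,dt'\Big).$$
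We bound the contributions to (19) separately.

- For $u^{\rm in}$, suppose first that $\delta(t)\le d^{-5}$. Then $\sqrt d\,|u^{\rm in}|^2\le\delta(t)^{3/2}$. Otherwise $t\ge(\beta-5)\log d/(\gamma_d-\lambda)$, and $|u^{\rm in}|\le\delta(t)^2$ when $\beta$ is large.
- The term $g_\mu/\sqrt d$ and the integrands with lag $t-t'\le T$ are linear forms in $g$, with fourth moments at most $e^{C(1+T)}/d^2$. They contribute at most $C_A\delta(t)^2e^{CT}$.
- By Lemma 1, the lags larger than $T$ contribute at most $C_A\delta(t)e^{-c_0T}$.

Taking $T$ to be a small multiple of $\log(1/\delta(t))$ proves (19).

*The error.* The difference $e=u-\bar u$ solves
$$\dot e=(H-\lambda-X^\top EX)\,e-X^\top[s\circ N(\bar h)],$$
where $E_{\mu\mu}$ is $s_\mu$ times a divided difference of $N_\mu$. By (17), the entries of $E$ lie in $[0,C]$, and $\operatorname{tr}E^2\le Cd\,(|e|+|\bar u|)^2$.

Choose $z>\gamma_*$ with $z-\lambda<(1+c/2)(\gamma_*-\lambda)$. Since $G$ is decreasing, Lemma 3 applies at this rate until the first time $\varsigma$ at which $|e|+|\bar u|$ reaches a small constant $\eta'$.

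Switch off $E$ after $\varsigma$ and the forcing after $\varsigma_0$, and call the resulting solution $\tilde e$. It equals $e$ up to both stopping times. Duhamel's formula, Lemma 3 and (19) give
$$(\mathbb E|\tilde e(t)|^2)^{1/2}\le C_A\int_0^te^{(z-\lambda)(t-t')}\delta(t')^{1+c}\,dt'\le C_A\,\delta(t)^{1+c}.$$

It remains to rule out $\varsigma\le t_d$. Before $\min(\varsigma,\varsigma_0,t_d)$, the quantity $|e|+|\bar u|$ is at most
$$|u(0)|+C\int_0^{t_d}\big(|\tilde e|+|\bar u|1_{t<\varsigma_0}\big)\,dt .$$
By the last estimate, (8), Lemma 1 and the bounds on $u^{\rm in}$, this has expectation at most $C_A\delta+o(1)$. Hence $\mathbb P(\varsigma\le t_d<\varsigma_0)\le C_A\delta/\eta'+o(1)$. Choosing $A$ large and then $\delta$ small proves the main statement.

For three clusters, $F(\gamma_*)=0$ gives $f_+(\gamma_*)=2\Delta/\alpha$. Also $f_+\ge x/(1-x)$ with $x=ba_+G$. So $ba_+G(\gamma_*)\le2\Delta/(\alpha+2\Delta)$, which gives the stated sufficient condition on $b$. ∎

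**Proof of Corollary 2.** By Corollary 1, we can choose $\alpha\in(2\Delta^2,\alpha_0(r))$ with $\Xi>1$. Choose $\lambda\in(\gamma_0,\gamma_*)$. Since $b\ge1/(1+\Delta)>2\Delta/(\alpha+2\Delta)$, Theorem 3 applies.

The test error is
$$\tfrac12-\tfrac12\big[\mathbb P(|\mathsf g|<L)-\mathbb P(|m+\mathsf g|<L)\big],\qquad\mathsf g\sim\mathcal N(0,\Delta|u|^2).$$
It is below $1/2$ by a fixed amount when $|m|$ is bounded below and $|u|\le1$. This proves the second assertion.

Since $\Lambda''(y,h)\ge\Lambda''(y,0)$, the Hessian of the mean loss is everywhere at least $\lambda-bX^\top\operatorname{diag}(a_{y_\mu})X$. Let $\gamma_e^{\rm GF}$ be the edge for $b=1$. As $\alpha<\alpha_0(r)$, Lemma 1 for GF bounds the top eigenvalue of $X^\top\operatorname{diag}(a_{y_\mu})X$ by $\gamma_e^{\rm GF}+o_P(1)$.

By Proposition 1(iii), $\gamma_e^{\rm GF}$ is the value of
$$x\mapsto\frac1x+\alpha\,\mathbb E\frac{a_y}{1-a_yx}$$
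at its unique critical point in $(0,1/a_+)$, which is its minimum. Evaluate (4) at $\gamma_e$ with $x=bG(\gamma_e)$. Since $J_y$ increases with $\rho$ and $\rho\ge x$, we get $\gamma_e\ge b\gamma_e^{\rm GF}$.

Thus $\lambda>b\gamma_e^{\rm GF}$, and the mean loss is strongly convex. It is even, so its minimizer is $w=0$. ∎
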